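# FINITE REFERENCE SETS IN UNIFIED SCALARIZATION AND SET-VALUED KY FAN MINIMAX INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points the reference sets of the unified scalarizing functions must have in order to detect type (5) proper quasi concavity of compact-valued maps. For a pointed closed convex cone with nonempty interior in dimension $d\ge2$, a fixed number suffices if and only if the cone is polyhedral and its facets are pairwise adjacent. With $m$ facets, the least such number is $m+\lfloor m^2/4\rfloor$. For maps with values in a fixed order interval, we find the exact order of the defect left undetected by $N$ points for all other polyhedral cones, for smooth or strictly convex cones, and for the positive semidefinite cone. We apply these results to the set-valued Ky Fan minimax inequality.

2020 *Mathematics Subject Classification.* 49J53, 52B05, 54C60, 90C29.

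*Key words and phrases.* Set-relation, nonlinear scalarization, reference set, proper quasi concavity, neighborly polytope, Ky Fan minimax inequality.

## 1. Introduction

Scalarization is a standard way to carry the Ky Fan minimax inequality [4] over to set-valued maps. In [10], Kuwano, Tanaka and Yamada do this with their unified scalarizing functions, which compare a set with translates of a *reference set*. They show that proper quasi concavity of a map is inherited by its scalarizations for every reference set, although their minimax inequalities use only the reference set consisting of the origin. The aim of this paper is to determine how many points the reference sets need for the inheritance theorem to have a converse.

For vector-valued maps, single points are enough. Luc [11] characterizes cone-quasiconvexity by nonlinear scalarizing functions with one reference point, and the proper quasi concavity of Ferro [5] can be tested in the same way. Benoist, Borwein and Popovici [1] obtain a characterization of cone-quasiconvexity by extreme linear functionals. For set-valued maps, convexity notions based on set-relations are introduced in [9] and systematized in [14]. A scalar characterization of quasiconvexity is given in [13], and compositions with monotone scalarizing functions are studied in [7].

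If arbitrary reference sets are allowed, the converse of the inheritance theorem is immediate for compact values, because a value of the map can serve as the reference set. Compare the characterization by preimages of upper sets in [15, Theorem 2]. To our knowledge, reference sets of bounded cardinality have not been studied in this connection.

We work with compact-valued maps and a pointed closed convex cone $C$ with nonempty interior in dimension $d\ge2$. Two of the minimax inequalities in [10] assume proper quasi concavity, and their hypotheses behave differently. For type (3), used in [10, Theorem 4.4], two points always suffice. For type (5), used in [10, Theorem 4.3], the answer depends on the faces of $C$.

Let $\Delta_N$ be the largest defect of type (5) proper quasi concavity that $N$ points can miss, for maps with values in the unit order interval (Definition 3.2). We prove the following.

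| Ordering cone | Behavior of $\Delta_N$ |
|---|---|
| Polyhedral, with $m$ pairwise adjacent facets | $\Delta_N=0$ exactly when $N\ge m+\lfloor m^2/4\rfloor$ |
| Any other polyhedral cone | $\Delta_N\asymp N^{-1/\kappa}$ |
| Smooth or strictly convex, $d\ge3$ | $\Delta_N\asymp N^{-1/(d-2)}$ |
| Positive semidefinite real $n\times n$ matrices, $n\ge2$ | $\Delta_N\asymp N^{-1/(n-1)}$ |
| Any nonpolyhedral cone | $0<\Delta_N\le208\,N^{-1/(d-2)}$ |

Here $d-2-\kappa$ is the least dimension of an intersection of two facets. For $d\le4$ the first row contains only simplicial cones. For $d\ge5$ it also contains cones with arbitrarily many facets, which come from neighborly polytopes.

The proofs reduce the question to covering bounded parts of the complement of two translates of $C$ by translates of $-C$. For the orthant, this covering is the two-point case of the description of a search region by local upper bounds in [6].

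Section 2 fixes notation and recalls the results we use. Section 3 proves the statements in the table. Section 4 shows that the same quantities govern the Ky Fan inequality with an arbitrary compact reference set.

## 2. Mathematical preliminaries

Let $Y$ be a real vector space of finite dimension $d\ge2$, and let $C\subset Y$ be a pointed closed convex cone. Fix $k\in\operatorname{int}C$. We write $x\le y$ if $y-x\in C$. Since $d\ge2$, there are incomparable points in $Y$. Let $C^*$ be the dual cone, and put
$$K:=\{\xi\in C^*\mid\xi(k)=1\},\qquad \varphi(y):=\max_{\xi\in K}\xi(y),\qquad \|y\|:=\max_{\xi\in K}|\xi(y)|.$$
Then $\varphi(y)=\min\{t\mid y\le tk\}$, and the unit ball of $\|\cdot\|$ is the order interval $[-k,k]$.

We denote by $\mathcal K$ the family of nonempty compact subsets of $Y$, with the Hausdorff metric. The letter $X$ denotes a nonempty convex subset of a real vector space. The letter $c$ denotes positive constants, depending only on $C$ and $k$, which may change from line to line. The symbol $\asymp$ means two-sided bounds with such constants. We put $t^\pm:=\max\{\pm t,0\}$.

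**Definition 2.1** ([9]). For $A,B\in\mathcal K$, we write $A\le_C^{(3)}B$ if $B\subset A+C$, and $A\le_C^{(5)}B$ if $A\subset B-C$.

**Definition 2.2** ([9, 10]). Let $j\in\{3,5\}$. A map $F:X\to\mathcal K$ is *type $(j)$ properly quasi $C$-concave* if
$$F(x)\le_C^{(j)}F(z)\quad\text{or}\quad F(y)\le_C^{(j)}F(z)$$
whenever $x,y\in X$ and $z\in\operatorname{co}\{x,y\}$. Reversing both relations defines *type $(j)$ properly quasi $C$-convex* maps.

**Definition 2.3** ([11]). If $X$ has a topology, $F$ is *$C$-lower continuous* if, whenever $O\subset Y$ is open and $F(x)\cap O\ne\emptyset$, we have $F(x')\cap(O+C)\neq\emptyset$ for all $x'$ near $x$.

The unified scalarizing functions with reference set $V$ are
$$I^{(j)}_{k,V}(A):=\inf\{t\mid A\le_C^{(j)}tk+V\},\qquad S^{(j)}_{k,V}(A):=\sup\{t\mid tk+V\le_C^{(j)}A\}.$$

**Proposition 2.4** ([10, Theorem 3.9]). *Let $j\in\{3,5\}$. If $F$ is type $(j)$ properly quasi $C$-concave (resp., $C$-convex), then $I^{(j)}_{k,V}\circ F$ and $S^{(j)}_{k,V}\circ F$ are quasi concave (resp., quasi convex) for every nonempty $V\subset Y$.*

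The relation $A\le_C^{(3)}B$ is equivalent to $-B\le_C^{(5)}-A$, and
$$I^{(3)}_{k,V}(A)=-S^{(5)}_{k,-V}(-A),\qquad S^{(3)}_{k,V}(A)=-I^{(5)}_{k,-V}(-A).\tag{2.1}$$
Replacing $F$ by $-F$ therefore exchanges the two types, and also exchanges concavity with convexity. So we treat only type (5), and write $I_V:=I^{(5)}_{k,V}$ and $S_V:=S^{(5)}_{k,V}$.

For $A,B,V\in\mathcal K$, the defining infimum and supremum are attained, and
$$I_V(A)=\max_{a\in A}\min_{v\in V}\varphi(a-v),\qquad S_V(A)=-I_A(V),\qquad I_A(A)=0,$$
$$I_V(A)\le I_B(A)+I_V(B).\tag{2.2}$$

Next, we fix terminology for cones. We call $C$ *smooth* if exactly one element of $K$ vanishes at each nonzero point of $\partial C$. We call it *strictly convex* if all its nonzero proper faces are rays.

If $C$ is polyhedral, let $\xi_1,\dots,\xi_m$ be the vertices of $K$. The facets of $C$ are $E_i:=C\cap\ker\xi_i$. We fix relative interior points $e_i$ of $E_i$ and $e_{ij}$ of $E_i\cap E_j$. Then $\xi_l(e_i)>0$ for $l\ne i$. Put
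$$\kappa:=\max_{i\ne j}\bigl(d-2-\dim(E_i\cap E_j)\bigr).$$
The facets are *pairwise adjacent* if $\kappa=0$. In that case $\xi_l(e_{ij})>0$ for $l\ne i,j$.

The condition $\kappa=0$ says that any two vertices of $K$ are joined by an edge. For $d\le4$ this forces $K$ to be a simplex. For $d\ge5$ it also holds when $K$ is a cyclic polytope, with any number of vertices; see [16].

We also use two classical results.

**Poincaré–Miranda theorem** ([8]). Let $g_1,g_2$ be continuous on $[-r,r]^2$. If each $g_i$ is negative where the $i$th coordinate is $-r$ and positive where it is $r$, then $g_1$ and $g_2$ have a common zero.

**Fan–KKM lemma** ([3]). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $\Gamma(y)\subset X$ be closed for each $y\in X$. If $\operatorname{co}\{y_1,\dots,y_s\}\subset\bigcup_i\Gamma(y_i)$ for every finite family, then $\bigcap_{y\in X}\Gamma(y)\ne\emptyset$.

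## 3. Unified scalarization with finite reference sets

We begin with the case in which the cone plays no role. By (2.1), it also settles type (3) proper quasi concavity.

**Proposition 3.1.** *A map $F:X\to\mathcal K$ is type (5) properly quasi $C$-convex if and only if $S_V\circ F$ is quasi convex whenever $1\le|V|\le2$. One-point sets do not suffice, even if $I_V\circ F$ is tested as well.*

*Proof.* Necessity follows from Proposition 2.4. If the property fails at $z\in\operatorname{co}\{x,y\}$, choose $p,q\in F(z)$ with $p\notin F(x)-C$ and $q\notin F(y)-C$. For $V=\{p,q\}$, the function $S_V\circ F$ is nonnegative at $z$ and negative at $x$ and $y$. So it is not quasi convex.

For the last statement, take incomparable $p,q$ and put $F(t):=\{p-t^+k,\ q-t^-k\}$ on $[-1,1]$. Each one-point scalarization has the form $\max\{\alpha-t^+,\beta-t^-\}$, which is monotone in $t$. However, neither $F(0)\le_C^{(5)}F(-1)$ nor $F(0)\le_C^{(5)}F(1)$ holds. □

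The rest of the paper concerns type (5) concavity.

**Definition 3.2.** Let $F:X\to\mathcal K$, and let $N$ be a positive integer.

(1) $F$ is *quasi $C$-concave of order $N$* if $I_V\circ F$ and $S_V\circ F$ are quasi concave whenever $1\le|V|\le N$.

(2) $N(C)$ is the least $N$ such that every such map is type (5) properly quasi $C$-concave. If there is no such $N$, we put $N(C):=\infty$.

(3) The *defect* of $F$ is
$$\delta(F):=\sup_{x,y\in X,\ z\in\operatorname{co}\{x,y\}}\min\{I_{F(z)}(F(x)),\,I_{F(z)}(F(y))\}.$$

(4) $\Delta_N$ is the supremum of $\delta(F)$ over all $X$ and all quasi $C$-concave maps $F$ of order $N$ whose values lie in $[-k,k]$.

Thus $\delta(F)$ is the least $\delta\ge0$ for which Definition 2.2 holds with $j=5$ and with $F(z)+\delta k$ in place of $F(z)$. In particular, $F$ is type (5) properly quasi $C$-concave exactly when $\delta(F)=0$.

For $\varepsilon>0$, we call $(B,p,q)\in\mathcal K\times Y\times Y$ an *$\varepsilon$-triple* if
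$$\varphi(p-b)\ge\varepsilon\quad\text{and}\quad\varphi(q-b)\ge\varepsilon\qquad\text{for all }b\in B.$$
It is *normalized* if $B\cup\{p,q\}\subset[-k,k]$, which forces $\varepsilon\le2$. A set $V$ *separates* the triple if $B\subset V-C$ and $p,q\notin V-C$.

The next two lemmas are the sources of our upper and lower bounds, respectively.

**Lemma 3.3.** *Let $F$ be quasi $C$-concave of order $N$, and let $0<\varepsilon<\delta(F)$. Then some $\varepsilon$-triple is not separated by any set of at most $N$ points. If the values of $F$ lie in $[-k,k]$, this triple can be taken normalized.*

*Proof.* There are $x,y\in X$, $z\in\operatorname{co}\{x,y\}$, $p\in F(x)$ and $q\in F(y)$ such that $(F(z),p,q)$ is an $\varepsilon$-triple. If a finite set $V$ separates it, then
$$I_V(F(z))\le0<\min\{I_V(F(x)),I_V(F(y))\}.$$
Hence $|V|>N$. □

For incomparable $p,q\in Y$, put $U(p,q):=Y\setminus(\{p,q\}+\operatorname{int}C)$. Call a point *$\varepsilon$-admissible* if it lies outside $\{p,q\}+\varepsilon k+C$. For a nonempty bounded set $D\subset U(p,q)$, let $\nu(\varepsilon)$ be the least cardinality of a finite set $V$ of $\varepsilon$-admissible points with $D\subset V-C$, or $\infty$ if there is none.

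**Lemma 3.4.** *For $p,q,D$ as above, there are $R,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some Lipschitz map $F_\varepsilon:[-1,1]\to\mathcal K$ with values in $[-k,k]$ satisfies the following:*

(1) *$I_{F_\varepsilon(0)}(F_\varepsilon(t))=|t|\varepsilon/R$, and hence $\delta(F_\varepsilon)\ge\varepsilon/R$;*

(2) *$I_V\circ F_\varepsilon$ is quasi concave whenever $1\le|V|<\nu(\varepsilon)$;*

(3) *$S_V\circ F_\varepsilon$ is quasi concave for every $V\in\mathcal K$.*

*In particular, $N<\nu(\varepsilon)$ implies $\Delta_N\ge\varepsilon/R$.*

*Proof.* Choose $\varepsilon_0\in(0,1]$ with $p\not\le q+\varepsilon_0k$ and $q\not\le p+\varepsilon_0k$. Choose $R$ so that $R[-k,k]$ contains $D$ and the order intervals $[p,p+k]$ and $[q,q+k]$. The compact set $B:=U(p,q)\cap R[-k,k]$ contains $D$, $p$ and $q$. Define
$$G(t):=B\cup\{p+t^-\varepsilon k,\ q+t^+\varepsilon k\},\qquad F_\varepsilon:=R^{-1}G.$$
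Since $I_B(\{p\})=I_B(\{q\})=0$, statement (1) holds. By scaling, it suffices to prove (2) and (3) for $G$.

Let $1\le|V|<\nu(\varepsilon)$ and $\beta:=I_V(B)$. Then
$$I_V(G(t))=\max\{\beta,\ I_V(\{p\})+t^-\varepsilon,\ I_V(\{q\})+t^+\varepsilon\}.$$
Suppose that both $I_V(\{p\})+\varepsilon$ and $I_V(\{q\})+\varepsilon$ exceed $\beta$. Then all points of $V+\beta k$ are $\varepsilon$-admissible, and $D\subset V+\beta k-C$. This contradicts $|V|<\nu(\varepsilon)$. So one of the last two terms in the maximum can be omitted. Hence $I_V\circ G$ is monotone, which proves (2).

For (3), put $J_a:=\{t\mid a\in G(t)-C\}$. Since
$$\{t\mid S_V(G(t))\ge s\}=\bigcap_{v\in V}J_{v+sk},$$
it suffices to show that each $J_a$ is an interval. If $a\in B-C$, then $J_a=[-1,1]$. Otherwise $J_a$ is the union of an initial and a final subinterval of $[-1,1]$.

Suppose that both subintervals are nonempty. Then $a\le p+\varepsilon k$ and $a\le q+\varepsilon k$, and the second inequality gives $a\notin p+C$. So the segment from $a$ to $p+\varepsilon k$ meets $p+\partial C$ at a point $a'$. We have $a\le a'$ and $p\le a'\le p+\varepsilon k$. The last inequality gives $a'\notin q+C$. Thus $a'\in B$, contrary to $a\notin B-C$. □

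We use these lemmas in the following form, for an exponent $\sigma>0$.

- If every normalized $\varepsilon$-triple is separated by at most $c\varepsilon^{-\sigma}$ points, then $\Delta_N\le cN^{-1/\sigma}$ for all $N$.
- If $\nu(\varepsilon)\ge c\varepsilon^{-\sigma}$ for some $p,q,D$ and all small $\varepsilon$, then $\Delta_N\ge cN^{-1/\sigma}$ for all $N$. Here one takes $\varepsilon$ to be a small multiple of $N^{-1/\sigma}$.

**Proposition 3.5.** *Let $C$ be polyhedral with $m$ facets.*

(1) *If $\kappa=0$, every $\varepsilon$-triple is separated by at most $m+\lfloor m^2/4\rfloor$ points.*

(2) *If $\kappa\ge1$, every normalized $\varepsilon$-triple is separated by at most $c\varepsilon^{-\kappa}$ points.*

*Proof.* Let $(B,p,q)$ be an $\varepsilon$-triple, and put
$$P:=\{i\mid\xi_i(p)<\xi_i(q)\},\qquad Q:=\{j\mid\xi_j(q)<\xi_j(p)\}.\tag{3.1}$$
Define
$$B_l:=\{b\in B\mid\xi_l(b)\le\min\{\xi_l(p),\xi_l(q)\}-\varepsilon\}\qquad(1\le l\le m),$$
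$$B_{ij}:=\{b\in B\mid\xi_i(b)\le\xi_i(q)-\varepsilon,\ \xi_j(b)\le\xi_j(p)-\varepsilon\}\qquad(i\in P,\ j\in Q).$$
These sets cover $B$. Indeed, each $b\in B$ satisfies the last two inequalities for some indices $i,j$. If $i\notin P$, then $b\in B_i$, and if $j\notin Q$, then $b\in B_j$.

For $B_l$, choose $a$ with $\xi_l(a)=\min\{\xi_l(p),\xi_l(q)\}-\varepsilon$. For large $M$, the point $a+Me_l$ lies above all of $B_l$ and above neither $p$ nor $q$.

For $B_{ij}$, put $L:=\operatorname{span}(E_i\cap E_j)$ and
$$Z:=\{y\mid\xi_i(y)=\xi_i(q)-\varepsilon,\ \xi_j(y)=\xi_j(p)-\varepsilon\}.$$
Then $Z+L=Z$, and the image of $Z$ in $Y/L$ has dimension at most $\kappa$. Every $b\in B_{ij}$ lies below the point
$$b':=b+\frac{\xi_i(q-b)-\varepsilon}{\xi_i(e_j)}\,e_j+\frac{\xi_j(p-b)-\varepsilon}{\xi_j(e_i)}\,e_i\in Z.$$
The points $b'$ form a bounded set. For a normalized triple, the bound depends only on $C$ and $k$.

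Choose a finite set $T\subset Z$ such that each $b'$ can be written as
$$b'=a+h+y,\qquad a\in T,\quad h\in L,\quad\|y\|\le\varepsilon/2.$$
In case (1), one point suffices for $T$. In case (2), at most $c\varepsilon^{-\kappa}$ points suffice. The vectors $h$ that occur form a bounded subset of $L$, so $Me_{ij}-h\in C$ for all of them when $M$ is large. Therefore
$$b\le b'\le v_a:=a+\tfrac\varepsilon2k+Me_{ij}.$$
Moreover, $\xi_i(v_a)<\xi_i(q)$ and $\xi_j(v_a)<\xi_j(p)$, so $v_a$ lies above neither $p$ nor $q$. Since $|P||Q|\le\lfloor m^2/4\rfloor$, both statements follow. □

**Theorem 3.6.** *The number $N(C)$ is finite if and only if $C$ is polyhedral with pairwise adjacent facets. If there are $m$ facets, then in this case*
$$N(C)=m+\left\lfloor\frac{m^2}4\right\rfloor.$$
*Moreover, for every cone $C$ and every $N<N(C)$, one of the maps of Lemma 3.4 is quasi $C$-concave of order $N$. Thus $\Delta_N=0$ if and only if $N\ge N(C)$.*

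*Proof.* We distinguish three cases.

*Case 1: $C$ is polyhedral and $\kappa=0$.* Lemma 3.3 and Proposition 3.5 give $N(C)\le m+\lfloor m^2/4\rfloor$.

For the reverse inequality, choose a vector at which the $\xi_l$ take distinct values. Subtracting a suitable multiple of $k$, we obtain $q$ such that $\lfloor m/2\rfloor$ of the numbers $\xi_l(q)$ are positive and the others are negative. Put $p:=0$, and define $P,Q$ by (3.1). Then $p,q$ are incomparable, and $|P||Q|=\lfloor m^2/4\rfloor$.

Choose points $b^{ll}$ for $1\le l\le m$, and $b^{ij}$ for $(i,j)\in P\times Q$, with
$$\xi_l(b^{ll})=\min\{\xi_l(p),\xi_l(q)\},\qquad\xi_i(b^{ij})=\xi_i(q),\qquad\xi_j(b^{ij})=\xi_j(p).$$
By adding large multiples of $e_l$ and $e_{ij}$, we arrange that each of the remaining functionals is larger at these points than at both $p$ and $q$. Then each chosen point, including those with $i=j$, satisfies
$$\{l\mid\xi_l(b^{ij})\le\xi_l(q)\}=\{i\},\qquad\{l\mid\xi_l(b^{ij})\le\xi_l(p)\}=\{j\}.$$
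In particular, these points form a set $D\subset U(p,q)$ with $m+\lfloor m^2/4\rfloor$ elements.

Let $\varepsilon$ be smaller than all positive numbers of the form $\xi_l(b-p)$ or $\xi_l(b-q)$ with $b\in D$. If $v\ge b^{ij}$ is $\varepsilon$-admissible, the sets
$$\{l\mid\xi_l(v-q)<\varepsilon\},\qquad\{l\mid\xi_l(v-p)<\varepsilon\}$$
are nonempty and contained in $\{i\}$ and $\{j\}$, respectively. So $v$ determines $(i,j)$. Hence $\nu(\varepsilon)\ge|D|$, and Lemma 3.4 applies.

*Case 2: $C$ is polyhedral and $\kappa\ge1$.* Let $i,j$ attain the maximum defining $\kappa$, and put $L:=\operatorname{span}(E_i\cap E_j)$. The points $p:=-e_j$ and $q:=-e_i$ are incomparable. Let
$$D:=\{b\mid\xi_i(b)=\xi_j(b)=0,\ \|b\|\le r\}\subset U(p,q).$$
Take $r>0$ so small that every $b\in D$ satisfies $\xi_l(b-p)\ge r$ for $l\ne j$ and $\xi_l(b-q)\ge r$ for $l\ne i$.

Let $\varepsilon\le r$, and let $v\ge b\in D$ be $\varepsilon$-admissible. By the choice of $r$, we must have $\xi_i(v-b)<\varepsilon$ and $\xi_j(v-b)<\varepsilon$. The functional $\xi_i+\xi_j$ is positive on each of the finitely many generators of $C$ outside $E_i\cap E_j$. Hence
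$$\operatorname{dist}(y,L)\le c\,(\xi_i+\xi_j)(y)\qquad(y\in C),$$
and so $\operatorname{dist}(v-b,L)\le c\varepsilon$. The image of $D$ in $Y/L$ is a convex set of dimension $\kappa$. Comparing volumes gives
$$\nu(\varepsilon)\ge c\varepsilon^{-\kappa}.\tag{3.2}$$
So Lemma 3.4 applies for every $N$.

*Case 3: $C$ is not polyhedral.* Take incomparable $p,q$. For small $r>0$, the set $D:=p+\{x\in\partial C\mid\|x\|\le r\}$ lies in $U(p,q)$.

Suppose that $\nu(\varepsilon)\le N$ for all small $\varepsilon$. For each $\varepsilon$-admissible $v$ there is $\xi\in K$ with $\xi(v-p)<\varepsilon$. So there are $\eta_1^\varepsilon,\dots,\eta_N^\varepsilon\in K$ such that $\min_l\eta_l^\varepsilon(x)<\varepsilon$ for all $x\in D-p$. By compactness of $K$ and homogeneity, we obtain $\eta_1,\dots,\eta_N\in K$ with $\partial C\subset\bigcup_l\ker\eta_l$.

If $y\notin C$, the open segment from $k$ to $y$ meets $\partial C$, and therefore $\eta_l(y)<0$ for some $l$. Thus $C=\bigcap_l\{\eta_l\ge0\}$, a contradiction. Again Lemma 3.4 applies for every $N$. □

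For example, $N(\mathbb R^2_+)=3$, $N(\mathbb R^3_+)=5$ and $N(\mathbb R^4_+)=8$. For the cone over a square, no finite number suffices. We now estimate the defect when $N(C)=\infty$.

**Theorem 3.7.** *If $C$ is polyhedral and $\kappa\ge1$, then $\Delta_N\asymp N^{-1/\kappa}$.*

*Proof.* The upper bound follows from Lemma 3.3 and Proposition 3.5(2). The lower bound follows from Lemma 3.4 and (3.2). □

**Theorem 3.8.** *Let $d\ge3$.*

(1) *For every $C$, each normalized $\varepsilon$-triple is separated by at most $4(d-1)(26/\varepsilon)^{d-2}$ points. Consequently, $\Delta_N\le208\,N^{-1/(d-2)}$.*

(2) *If $C$ is smooth or strictly convex, then $\Delta_N\asymp N^{-1/(d-2)}$.*

*Proof.* (1) The idea is that a boundary ray of $C$ is totally ordered, so one reference point serves a whole segment of it.

The function $\omega(y):=\varphi(y)+\varphi(-y)$ defines a norm on $Y/\mathbb Rk$. For $e,e'\in\partial C$ we have $\omega(e)=\|e\|$. We also have $\|e-e'\|\le\omega(e-e')$, because $\xi(e-e')$ takes a nonnegative and a nonpositive value on $K$.

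Let $\Sigma:=\{e\in\partial C\mid\|e\|=1\}$ and $\eta:=\varepsilon/12$. Choose a maximal set $T\subset\Sigma$ whose pairwise $\omega$-distances exceed $\eta$. In $Y/\mathbb Rk$, the balls of radius $\eta/2$ about its points are disjoint and lie in the shell $1-\eta/2\le\omega\le1+\eta/2$. Hence
$$|T|\le(2/\eta+1)^{d-1}-(2/\eta-1)^{d-1}\le2(d-1)(26/\varepsilon)^{d-2}.$$

Let $(B,p,q)$ be a normalized $\varepsilon$-triple. For $e\in T$, put
$$v_e(s):=p-\tfrac{2\varepsilon}3k+se\qquad(0\le s\le4).$$
Then $\varphi(p-v_e(s))=2\varepsilon/3$. If some $s$ satisfies $\varphi(q-v_e(s))\ge\varepsilon/3$, take the largest such $s$ and put $v_e(s)$ into $V$. Repeat the construction with $p$ and $q$ exchanged. Then $|V|\le2|T|$ and $p,q\notin V-C$.

Let $b\in B$. By symmetry, assume $\varphi(p-b)\le\varphi(q-b)$. The vector $x:=b-p+\varphi(p-b)k$ lies in $\partial C$, and $t:=\|x\|\le4$. The point $b':=p+x-\varepsilon k$ satisfies $b\le b'$ and $\varphi(q-b')\ge\varepsilon$. Choose $e\in T$ with $\|x-te\|\le\varepsilon/3$. Then
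$$b'\le v_e(t)\le b'+\tfrac{2\varepsilon}3k.$$
So $\varphi(q-v_e(t))\ge\varepsilon/3$, and $V$ contains a point $v_e(s)\ge v_e(t)\ge b$. Thus $V$ separates the triple. The bound on $\Delta_N$ follows from Lemma 3.3, since $4(d-1)\le8^{d-2}$.

(2) For $x\in\partial C$, put $K(x):=\{\xi\in K\mid\xi(x)=0\}$. There are $x,y\in\partial C$ of norm $1/2$ such that
$$\xi+\zeta\in\operatorname{int}C^*\qquad\text{for all }\xi\in K(x),\ \zeta\in K(y).\tag{3.3}$$
In the smooth case, take points with different supporting functionals. In the strictly convex case, take points on different rays. In either case, no nonzero point of $C$ is annihilated by both $\xi$ and $\zeta$.

By (3.3), $\xi(y)>0$ on $K(x)$ and $\zeta(x)>0$ on $K(y)$. So $x,y$ are linearly independent, and $p:=-x$, $q:=-y$ are incomparable. By compactness, there are $r\in(0,1)$ and $\gamma>0$ such that
$$\xi,\zeta\in K,\quad\xi(x)\le2r,\quad\zeta(y)\le2r\quad\Longrightarrow\quad(\xi+\zeta)(z)\ge\gamma\|z\|\ \text{ for all }z\in C.\tag{3.4}$$

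Put $\psi(z):=\min_{\xi\in K}\xi(z)$, and let $H$ be a linear complement of $\operatorname{span}\{x,y\}$. Consider $b=u+sx+ty$ with $u\in H$ and $|s|,|t|\le r/2$. When $u=0$, the number $\psi(b+x)$ has the sign of $t$, and $\psi(b+y)$ has the sign of $s$. These signs persist on the sides $t=\pm r/2$ and $s=\pm r/2$, respectively, for all $u$ in a small ball $H_0$ of $H$. We take its radius at most $r/2$.

By the Poincaré–Miranda theorem, each $u\in H_0$ gives a point $b(u)$ of this form with
$$b(u)+x\in\partial C,\qquad b(u)+y\in\partial C,\qquad\|b(u)\|\le r.$$
Let $D:=\{b(u)\mid u\in H_0\}\subset U(p,q)$.

Let $\varepsilon\le r$, and let $v\ge b\in D$ be $\varepsilon$-admissible. Choose $\xi,\zeta\in K$ with $\xi(v+x)<\varepsilon$ and $\zeta(v+y)<\varepsilon$. Since $v+x$ is the sum of the vectors $v-b$ and $b+x$ of $C$, we get $\xi(v-b)<\varepsilon$ and $\xi(x)\le2r$. Likewise, $\zeta(v-b)<\varepsilon$ and $\zeta(y)\le2r$. By (3.4), $\|v-b\|\le2\varepsilon/\gamma$.

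The set $D$ projects onto the $(d-2)$-dimensional ball $H_0$. Hence $\nu(\varepsilon)\ge c\varepsilon^{-(d-2)}$, and Lemma 3.4 completes the proof. □

For the positive semidefinite cone, the exponent grows only like the square root of the dimension. The upper bound below uses a net of mesh $\sqrt\varepsilon$, a device familiar from the approximation of convex bodies [2].

**Theorem 3.9.** *Let $Y$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, and let $C$ be the positive semidefinite cone. Then $\Delta_N\asymp N^{-1/(n-1)}$.*

*Proof.* After a congruence, we may assume that $k$ is the identity matrix. Then $\varphi$ is the largest eigenvalue and $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm, and $b|_L$ for the restriction of the quadratic form $b$ to a subspace $L$.

*Upper bound.* Let $(B,p,q)$ be a normalized $\varepsilon$-triple. The two-dimensional subspaces of $\mathbb R^n$ form a compact manifold of dimension $2(n-2)$. So there is a family $\mathcal L$ of at most $c\varepsilon^{-(n-2)}$ such planes with the following property: for every plane $L'$, some $L\in\mathcal L$ satisfies $\operatorname{dist}(u,L)^2\le\varepsilon/8$ for all unit vectors $u\in L'$.

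For $b\in B$, take a plane $L'$ containing eigenvectors for the largest eigenvalues of $p-b$ and $q-b$, and take the corresponding $L$. Let $u$ be the unit eigenvector chosen for $p-b$. Its normalized projection $u'$ onto $L$ makes an angle $\vartheta$ with $u$, where $\sin^2\vartheta\le\varepsilon/8$. Since $\|p-b\|\le2$,
$$u'^{\top}(p-b)u'\ge\varphi(p-b)-4\sin^2\vartheta\ge\varepsilon/2.$$
The same argument applies to $q-b$. Hence $B$ is covered by the compact sets $B_L$, $L\in\mathcal L$, consisting of those $b\in B$ for which both $(p-b)|_L$ and $(q-b)|_L$ have an eigenvalue at least $\varepsilon/2$.

The quadratic forms on $L$ form a space of dimension three. By Theorem 3.8(1), each triple $(B_L|_L,p|_L,q|_L)$ with $B_L\neq\emptyset$ is separated by at most $c/\varepsilon$ forms $a$. Extend each of them to
$$\hat a:=(a+\tau\,\mathrm{id}_L)\oplus(1+\tau^{-1})\,\mathrm{id}_{L^\perp}.$$
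For small $\tau>0$, neither $p$ nor $q$ lies below $\hat a$. If $\|b\|\le1$ and $b|_L\le a$, then for $z=z_1+z_2\in L\oplus L^\perp$,
$$z^\top(\hat a-b)z\ge\tau|z_1|^2-2|z_1||z_2|+\tau^{-1}|z_2|^2\ge0.$$
So the matrices $\hat a$ separate $(B,p,q)$. There are at most $c\varepsilon^{-(n-1)}$ of them.

*Lower bound.* Put $p:=0$ and $q:=\operatorname{diag}(-1,1,0,\dots,0)$. Let $u_0,v_0$ be the first two coordinate vectors. For a small fixed $r>0$, let
$$\Omega:=\{(u,v)\mid|u|=|v|=1,\ u^\top qv=0,\ |u-u_0|<r,\ |v-v_0|<r\}.$$
Define a measure $\mu$ by integrating first in $v$ over the unit sphere of $(qu)^\perp$, and then in $u$ over the unit sphere of $\mathbb R^n$. For $n=2$, the first measure is counting measure. We have $\mu(\Omega)>0$.

For $(u,v)\in\Omega$, let $v^*\in\operatorname{span}\{u,v\}$ satisfy $u^\top v^*=0$ and $v^\top v^*=1$. Let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$, and put
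$$b(u,v):=(qv)v^{*\top}+v^*(qv)^\top-(v^\top qv)\,v^*v^{*\top}+\Pi.$$
This matrix $b$ satisfies $bu=0$ and $(b-q)v=0$. At $(u_0,v_0)$, the matrices $b$ and $b-q$ are the orthogonal projections onto $u_0^\perp$ and $v_0^\perp$. So, for small $r$, both $b$ and $b-q$ have one zero eigenvalue and all other eigenvalues in $[1/2,3/2]$. In particular, $D:=b(\Omega)$ is a bounded subset of $U(p,q)$.

Let $a$ be $\varepsilon$-admissible, and choose unit vectors $f,g$ with $f^\top af<\varepsilon$ and $g^\top(a-q)g<\varepsilon$. We estimate the measure of
$$\Omega_a:=\{(u,v)\in\Omega\mid b(u,v)\le a\}.$$
For $(u,v)\in\Omega_a$ and $b=b(u,v)$, the four nonnegative numbers
$$f^\top bf,\qquad f^\top(a-b)f,\qquad g^\top(b-q)g,\qquad g^\top(a-b)g$$
are less than $\varepsilon$. Write $f=\alpha u+f'$ and $g=\beta v+g'$, with $f'\perp u$ and $g'\perp v$. The eigenvalue bounds give $|f'|^2,|g'|^2\le2\varepsilon$. Hence
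$$\operatorname{dist}(u,\{\pm f\})\le2\sqrt\varepsilon,\qquad\operatorname{dist}(v,\{\pm g\})\le2\sqrt\varepsilon.\tag{3.5}$$

The Cauchy–Schwarz inequality for $a-b$ gives $|f^\top(a-b)g|\le\varepsilon$. From $bu=0$ and $(b-q)v=0$ we obtain
$$\alpha\,u^\top qg=f^\top(q-a)g+f^\top(a-b)g+f'^{\top}(b-q)g'.$$
The last term has absolute value at most $3\varepsilon$, and $1-|\alpha|\le2\varepsilon$. Therefore
$$\operatorname{dist}\bigl(u^\top qg,\ \{\pm f^\top(q-a)g\}\bigr)\le6\varepsilon.\tag{3.6}$$

If $\Omega_a\ne\emptyset$ and $r,\varepsilon$ are small, then $qg$ is close to $\pm v_0$. So the function $u\mapsto u^\top qg$ has spherical gradient of length at least $1/2$ on $|u-u_0|<r$. By (3.5) and (3.6), $u$ lies in at most two caps of radius $2\sqrt\varepsilon$, and in at most two bands of width $c\varepsilon$. It thus ranges over a set of measure at most $c\varepsilon^{1+(n-2)/2}$.

For each $u$, (3.5) confines $v$ to a set of measure at most $c\varepsilon^{(n-2)/2}$. Hence $\mu(\Omega_a)\le c\varepsilon^{n-1}$, and so $\nu(\varepsilon)\ge c\varepsilon^{-(n-1)}$. Lemmas 3.3 and 3.4 complete the proof. □

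**Remark 3.10.** The maps in Lemma 3.4 need not have convex values, and the answer can change for convex-valued maps. Suppose that the segment between any two exposed points of $K$ is an exposed face. Then every $\varepsilon$-triple with $B$ convex is separated by $d^2$ points.

To see this, strictly separate $p$ and $q$ from $B-C$ by elements of $K$. By the theorems of Straszewicz and Carathéodory, we may take these to be convex combinations of exposed points $\xi_1,\dots,\xi_d$ and $\zeta_1,\dots,\zeta_d$. For some $\tau>0$, the set $B$ is then covered by the $d^2$ sets
$$\{b\in B\mid\xi_i(p-b)\ge2\tau,\ \zeta_j(q-b)\ge2\tau\}.$$
Choose $a$ with $\xi_i(a)=\xi_i(p)-\tau$ and $\zeta_j(a)=\zeta_j(q)-\tau$, using the smaller value if $\xi_i=\zeta_j$. Choose $e\in C$ whose zero set in $K$ is $\operatorname{co}\{\xi_i,\zeta_j\}$. By compactness, $a+Me$ lies above the corresponding set for large $M$. It lies above neither $p$ nor $q$.

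This applies to the nonpolyhedral cone of nonnegative trigonometric polynomials of degree at most two, with $e(t)=(1-\cos(t-t_1))(1-\cos(t-t_2))$. We do not determine the optimal numbers or rates for convex-valued maps.

## 4. Set-valued Ky Fan minimax inequality

We now assume quasi concavity only for reference sets of at most $N$ points, and derive a Ky Fan inequality for an arbitrary compact reference set $W$. The dyadic iteration in the proof is the usual one for approximately quasiconvex functions; see [12].

**Theorem 4.1.** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, let $W\in\mathcal K$, and let $F:X\times X\to\mathcal K$ satisfy the following conditions:*

(1) *all values of $F$ lie in $[-k,k]$;*

(2) *$F(\cdot,y)$ is $C$-lower continuous for every $y\in X$;*

(3) *$F(x,\cdot)$ is quasi $C$-concave of order $N$ for every $x\in X$;*

(4) *$F(x,x)\subset W-C$ for every $x\in X$.*

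*Then there is $\bar x\in X$ such that*
$$F(\bar x,y)\subset W+\rho k-C\qquad\text{for all }y\in X,\tag{4.1}$$
*where $\rho=0$ if $N\ge N(C)$, and otherwise*
$$\rho=\Delta_N\bigl(2+d\log_2(1+2/\Delta_N)\bigr).$$
*If $X$ is finite dimensional, one may instead take $\rho=\Delta_N\lceil\log_2(1+\dim X)\rceil$.*

*Proof.* Put $\Gamma(y):=\{x\in X\mid F(x,y)\subset W+\rho k-C\}$. The complement $O$ of $W+\rho k-C$ is open and satisfies $O+C=O$. So $\Gamma(y)$ is closed by (2).

Suppose that the covering condition of the Fan–KKM lemma fails. Then there is $x\in\operatorname{co}\{y_1,\dots,y_s\}$ such that the function $h(y):=I_W(F(x,y))$ satisfies $h(y_i)>\rho$ for every $i$. By (4), $h(x)\le0$.

By (1), (3) and (2.2),
$$h(z)\ge\min\{h(y),h(y')\}-\Delta_N\qquad(z\in\operatorname{co}\{y,y'\}).$$
Splitting a convex combination repeatedly into two groups, we obtain
$$h(z)\ge\min_lh(z_l)-\Delta_N\lceil\log_2M\rceil\qquad(z\in\operatorname{co}\{z_1,\dots,z_M\}).\tag{4.2}$$
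If $N\ge N(C)$, then $\Delta_N=0$, and (4.2) contradicts $h(x)\le0$. For the finite dimensional value of $\rho$, the same contradiction follows from Carathéodory's theorem.

In the remaining case, $\Delta:=\Delta_N>0$ by Theorem 3.6. Choose $p_i\in F(x,y_i)$ with $I_W(\{p_i\})>\rho$. Let $T$ be a maximal subset of $\{p_1,\dots,p_s\}$ whose pairwise distances exceed $\Delta$. Comparing volumes gives $|T|\le(1+2/\Delta)^d$.

Assign each index $i$ to some $a\in T$ with $\|p_i-a\|\le\Delta$. Then $S_{\{a\}}(F(x,y_i))\ge-\Delta$. Grouping terms, write $x$ as a convex combination of points $z_a$, $a\in T$, where $z_a$ lies in the convex hull of the $y_i$ assigned to $a$.

By (3), $S_{\{a\}}(F(x,z_a))\ge-\Delta$, that is, $a-\Delta k\in F(x,z_a)-C$. Hence $h(z_a)>\rho-\Delta$. Now (4.2) gives
$$h(x)>\rho-\Delta-\Delta\lceil\log_2|T|\rceil\ge0,$$
a contradiction. So the Fan–KKM lemma applies, and any $\bar x\in\bigcap_y\Gamma(y)$ satisfies (4.1). □

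**Theorem 4.2.** *The following statements hold:*

(1) *Conclusion (4.1) holds with $\rho=0$ for all $X,W,F$ as in Theorem 4.1 if and only if $C$ is polyhedral with $m$ pairwise adjacent facets and $N\ge m+\lfloor m^2/4\rfloor$.*

(2) *Let $C$ be as in Theorem 3.7, 3.8(2) or 3.9, and let $\sigma=\kappa$, $d-2$ or $n-1$, respectively. For every $N$, there are $W$ and a Lipschitz map $F$ satisfying the hypotheses of Theorem 4.1 on $X=[0,1]$, such that no $\bar x$ satisfies (4.1) with $\rho<cN^{-1/\sigma}$.*

*Proof.* Sufficiency in (1) follows from Theorems 3.6 and 4.1.

If $N<N(C)$, Theorem 3.6 provides a map $F_\varepsilon$ from Lemma 3.4 that is quasi $C$-concave of order $N$. Put
$$X:=[0,1],\qquad F(x,y):=F_\varepsilon(y-x),\qquad W:=F_\varepsilon(0).$$
The hypotheses of Theorem 4.1 hold. By Lemma 3.4(1), every $\bar x\in X$ satisfies
$$\max_{y\in X}I_W(F(\bar x,y))=\frac\varepsilon R\max\{\bar x,1-\bar x\}\ge\frac\varepsilon{2R}.$$
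This proves necessity in (1). For the cones in (2), the bounds $\nu(\varepsilon)\ge c\varepsilon^{-\sigma}$ from Section 3 allow us to take $\varepsilon$ to be a fixed multiple of $N^{-1/\sigma}$, with $R$ independent of $N$. This proves (2). □

**Remark 4.3.** For the cones in Theorem 4.2(2), the worst-case error in (4.1) has exact order $N^{-1/\sigma}$ when the dimension of $X$ is bounded by a fixed positive integer. Without a bound on the dimension, our upper and lower estimates differ by a factor of order $\log N$.
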